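\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\begin{center}
{\bf A SHORT PROOF OF THE ERROR ESTIMATES FOR THE ITERATIVELY REGULARIZED GRADIENT METHOD IN A HILBERT SPACE}
\\[3ex]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

M.\,M.~Kokurin recently estimated the error of the iteratively regularized gradient method for a smooth nonconvex functional whose minimizer satisfies a source condition. His result consists of two theorems with separate proofs, and neither theorem contains the other. We obtain both, with their coefficients and stopping rules, from one short induction. The error is split into a polynomial in the Hessian applied to the source element and a remainder, and each part is bounded by the triangle inequality. The same argument allows a larger source element, a larger initial error, and a constant step size.

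\medskip

\section{Problem statement}

Let $H$ be a real Hilbert space, and let $x^*$ solve the problem
$$
J(x)\to\min\limits_{x\in H}. \eqno{(1)}
$$
The functional $J:\,H\to\mathbb{R}$ need not be convex, and the problem may be ill-posed. We require that $J$ have a second Fr\'echet derivative and that, for some $L>0$,
$$
\|J''(x)-J''(y)\|\leq L\|x-y\|,\quad x,y\in H. \eqno{(2)}
$$
The symbol $\|\cdot\|$ is used for the norms of both vectors and operators. Fix an a priori guess $\xi\in H$ for the solution. The available data are an error level $\delta\geq 0$ and a differentiable functional $J_\delta$ such that
$$
\|J_\delta'(x)-J'(x)\|\leq\delta(1+\|x-\xi\|),\quad x\in H. \eqno{(3)}
$$
Exact data correspond to $\delta=0$. The solution is subject to the source condition
$$
x^*-\xi=Aw\ \textrm{ for some }w\in H,\quad\textrm{where }A=J''(x^*). \eqno{(4)}
$$

Given $x_1\in H$, step sizes $\mu_n>0$, and regularization parameters $\alpha_n>0$ tending to zero, the iteratively regularized gradient method computes
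$$
x_{n+1}=x_n-\mu_n\bigl(J_\delta'(x_n)+2\alpha_n(x_n-\xi)\bigr),\quad n\in\mathbb{N}. \eqno{(5)}
$$
Each iteration is a gradient step for the Tikhonov functional $J_\delta(x)+\alpha_n\|x-\xi\|^2$. The process ends at the index
$$
N=\min\{n\geq 1\,|\,\alpha_n\leq K\sqrt\delta\}, \eqno{(6)}
$$
where $K>0$ is a constant; for $\delta=0$ we put $N=\infty$. Our subject is the pair of estimates
$$
\|x_n-x^*\|\leq r\alpha_n,\ \ n\in\mathbb{N}\quad(\delta=0);\qquad
\|x_N-x^*\|\leq rK\sqrt\delta\quad(\delta>0), \eqno{(7)}
$$
with an explicit coefficient $r$.

Let us recall the earlier work. Iterative regularization of the gradient method was studied for convex minimization in [1]. For smooth nonlinear operator equations, error estimates were proved in [2] with a priori stopping and in [3] with a posteriori stopping. The accuracy of the Tikhonov method for nonconvex problems (1) was investigated in [4, 5]. Estimates (7) are due to M.\,M.~Kokurin [6], who established them for
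$$
\alpha_n=\alpha_0(n+k)^{-s},\quad \mu_n=\mu\alpha_n, \eqno{(8)}
$$
where $\alpha_0,\mu>0$ and $k$ is sufficiently large. The first proof in [6] follows the minimizers of the Tikhonov functionals. It requires $L\|w\|<t_0\approx 0.316$, $0<s<2/5$, and a bound on $J_\delta''-J''$. The second proof is shorter and follows the points $x^*-2\alpha_nw$. It allows $0<s<1/2$ and does not involve $J_\delta''$, but applies only when $L\|w\|<1/4$. We know of no other proofs of these results.

In Section 2 we prove (7) for $L\|w\|<1/2$. From the second proof in [6] we take the linearization at $x^*$, the spectral bound for the linearized step, and the induction with a radius proportional to $\alpha_n$. Separating from the error a polynomial in the linearized operator applied to the source element is also a known device. It is used for the Landweber iteration and its regularized version; see [7, 8] and [9, Chaps.~2, 3]. Our observation is that for method (5) this polynomial is bounded by $2\alpha_n$ through a one-line induction, and that the rest of the error is then driven only by the Taylor remainder and the data error. In Section 3 we deduce both theorems of [6] and compare the arguments. Section 4 deals with locally smooth functionals.

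\section{An error estimate for the iteratively regularized gradient method}

We use three standard facts. First, since $x^*$ is a minimizer, $J'(x^*)=0$ and the operator $A$ is self-adjoint and positive semidefinite. Second, integration of (2) along a segment gives
$$
\|J'(x)-A(x-x^*)\|\leq\frac{L}{2}\|x-x^*\|^2. \eqno{(9)}
$$
Third, by the spectral theorem, every real polynomial $P$ satisfies
$$
\|P(A)\|\leq\max\limits_{0\leq\lambda\leq\|A\|}|P(\lambda)|. \eqno{(10)}
$$

Fix $\theta\in(0,1)$ and a number $q>0$ for which
$$
\Psi(q)=2q-\frac{L}{2}(q+2\|w\|)^2>0. \eqno{(11)}
$$
Whenever $L\|w\|<1/2$, one possible choice is $q=1/L$. Put
$$
r=q+2\|w\|,\quad \varepsilon=\frac{(1-\theta)\Psi(q)}{q}\in(0,2).
$$

\medskip

{\bf Theorem 2.1.} Let (2)--(4) and (11) hold, and let the parameters of method (5), (6) satisfy
$$
\mu_n(\|A\|+2\alpha_n)\leq 1,\quad (1-\varepsilon\mu_n\alpha_n)\alpha_n\leq\alpha_{n+1}\leq\alpha_n,\quad n\in\mathbb{N}, \eqno{(12)}
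$$
$$
K^2\geq\frac{1+\|x^*-\xi\|+r\alpha_1}{\theta\Psi(q)}. \eqno{(13)}
$$
If $\|x_1-x^*\|\leq q\alpha_1$, then estimates (7) hold.

{\bf Proof.} Write
$$
e_n=x_n-x^*,\quad \rho_n=J_\delta'(x_n)-Ae_n,\quad Q_n(\lambda)=1-\mu_n(\lambda+2\alpha_n).
$$
By (12), $0\leq Q_n\leq 1-2\mu_n\alpha_n$ on $[0,\|A\|]$. Since $x_n-\xi=e_n+Aw$, iteration (5) reads
$$
e_{n+1}=Q_n(A)e_n-2\mu_n\alpha_nAw-\mu_n\rho_n.
$$
Hence $e_n=y_n-P_n(A)w$, where the polynomials $P_n$ and the vectors $y_n$ are defined by $P_1=0$, $y_1=e_1$, and
$$
P_{n+1}(\lambda)=Q_n(\lambda)P_n(\lambda)+2\mu_n\alpha_n\lambda,\qquad y_{n+1}=Q_n(A)y_n-\mu_n\rho_n. \eqno{(14)}
$$
We claim that for every positive integer $n\leq N$,
$$
|P_n|\leq 2\alpha_n\ \textrm{ on }[0,\|A\|],\qquad \|y_n\|\leq q\alpha_n. \eqno{(15)}
$$
By (10), these bounds imply $\|e_n\|\leq r\alpha_n$, which together with (6) gives (7).

For $n=1$ the claim is clear. Let it hold for some $n<N$. Then $\|e_n\|\leq r\alpha_n$ and $\delta\leq\alpha_n^2/K^2$, so (9), (3), and (13) yield
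$$
\|\rho_n\|\leq\frac{L}{2}r^2\alpha_n^2+\delta(1+\|x^*-\xi\|+r\alpha_1)\leq\Bigl(\frac{L}{2}r^2+\theta\Psi(q)\Bigr)\alpha_n^2=(2-\varepsilon)q\alpha_n^2.
$$
Now (14) and (12) give, for $0\leq\lambda\leq\|A\|$,
$$
|P_{n+1}(\lambda)|\leq 2\alpha_n\bigl(Q_n(\lambda)+\mu_n\lambda\bigr)=2\alpha_n(1-2\mu_n\alpha_n)\leq 2\alpha_{n+1},
$$
$$
\|y_{n+1}\|\leq(1-2\mu_n\alpha_n)q\alpha_n+(2-\varepsilon)q\mu_n\alpha_n^2=q\alpha_n(1-\varepsilon\mu_n\alpha_n)\leq q\alpha_{n+1}.
$$
This is (15) for $n+1$. {\bf The proof is complete.}

\medskip

It remains to check (12) for the sequences (8).

\medskip

{\bf Corollary 2.1.} Fix $\alpha_0,\mu>0$ and $0<s<1/2$. The sequences (8) satisfy (12), so that Theorem 2.1 applies to them, for all $k$ above a threshold that does not depend on $\delta$, $J_\delta$, $K$, or $x_1$.

{\bf Proof.} By Bernoulli's inequality,
$$
1\geq\frac{\alpha_{n+1}}{\alpha_n}=\Bigl(1+\frac{1}{n+k}\Bigr)^{-s}\geq 1-\frac{s}{n+k}. \eqno{(16)}
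$$
Since $\mu_n\alpha_n=\mu\alpha_0^2(n+k)^{-2s}$, conditions (12) follow from
$$
\mu\alpha_1(\|A\|+2\alpha_1)\leq 1,\quad s\leq\varepsilon\mu\alpha_0^2(k+1)^{1-2s}. \eqno{(17)}
$$
Both inequalities hold for large $k$, because $\alpha_1=\alpha_0(k+1)^{-s}\to 0$ and $1-2s>0$. {\bf The proof is complete.}

\medskip

{\bf Remark 2.1.} Inequalities (17) also cover $s=1/2$ if $\varepsilon\mu\alpha_0^2\geq 1/2$. Moreover, the steps need not tend to zero. Take $\mu_n=\mu$ with $\mu\|A\|<1$, and $\alpha_n=\alpha_0/(n+k)$ with $\varepsilon\mu\alpha_0\geq 1$. By (16) with $s=1$, conditions (12) hold for large $k$. The accuracy $O(\sqrt\delta)$ is then reached in $O(\delta^{-1/2})$ iterations, whereas for (8) with $s\leq 1/2$ the index $N$ grows at least like $\delta^{-1}$.

\medskip

{\bf Remark 2.2.} The parameters can be chosen from upper bounds for $\|w\|$ and $\|A\|$. Indeed, the proof remains valid if $\|w\|$ is replaced in $\Psi$ and $r$ by any $w_0$ with $\|w\|\leq w_0<1/(2L)$, and in (13) one can use $\|x^*-\xi\|\leq\|A\|w_0$.

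\section{Comparison with the two earlier proofs}

We now verify that the results of Section 2 contain both theorems of [6], for all parameter values admitted there. For $t=L\|w\|<1$, the first of these theorems uses the constant
$$
\widehat C_0=\frac{\|w\|}{1-t}\left(t+\sqrt{t^2+(1-t)\Bigl(4+\frac{8}{3}t\Bigr)}\right).
$$
All we need to know about it is that $\widehat C_0\geq 2\|w\|/\sqrt{1-t}\geq 2\|w\|$, which is evident from the formula.

\medskip

{\bf Corollary 3.1.} Let (2)--(4) hold. Consider method (5), (6), (8) with fixed $\alpha_0,\mu>0$ and $0<s<1/2$. Each of the following assertions holds for all sufficiently large $k$, with a threshold independent of $\delta$.

(a) Let $L\|w\|<1$ and $\widehat C_0<\varkappa<2/L-\widehat C_0$, and put $c=2-L(\varkappa+\widehat C_0)$. If
$$
\|x_1-x^*\|\leq(\varkappa-\widehat C_0)\alpha_1,\quad K^2\geq\frac{4(1+\|x^*-\xi\|)}{\varkappa c},
$$
then (7) holds with $\varkappa+\widehat C_0$ in place of $r$.

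(b) Let $\theta\in(0,1)$, $q>0$, and $\Phi(q)=\Psi(q)-4\|w\|>0$. If
$$
\|x_1-x^*\|\leq(q-2\|w\|)\alpha_1,\quad K^2\geq\frac{1+\|x^*-\xi\|+(q+2\|w\|)\alpha_1}{\theta\Phi(q)},
$$
then (7) holds with $r=q+2\|w\|$.

{\bf Proof.} We apply Theorem 2.1 and Corollary 2.1. In case (b) their hypotheses hold because $0<\Phi(q)\leq\Psi(q)$. In case (a), take $q=\varkappa$ and $\theta=1/2$. Then $r\leq\varkappa+\widehat C_0\leq 2\varkappa$, whence
$$
\Psi(q)=2\varkappa-\frac{L}{2}r^2\geq 2\varkappa-L\varkappa(\varkappa+\widehat C_0)=\varkappa c>0.
$$
Thus (13) holds as soon as $k$ is so large that $r\alpha_1\leq 1$. In both cases $\|x_1-x^*\|\leq q\alpha_1$. {\bf The proof is complete.}

\medskip

Assertion (b) is Theorem 5.1 of [6]. Assertion (a) contains Theorem 4.1 of [6], which has the same range of $\varkappa$, the same initial condition, and the same conclusion. That theorem assumes $L\|w\|<t_0$ to make the range of $\varkappa$ nonempty. It also requires $s<2/5$, a bound on $J_\delta''-J''$, and a lower bound for $K$ that implies ours [6, formula (50)]. The endpoint exponents in Remarks 4.2 and 5.1 of [6] are covered as well. The value $s=2/5$ lies inside our range, and the condition $(1-\theta)\mu\alpha_0^2\Phi(q)/r\geq 1/2$ imposed there for $s=1/2$ implies the one in Remark 2.1.

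The explicit thresholds for $k$ differ from those found inside the proofs in [6]. In particular, the step restriction in (12) is about twice as strict, because we need $Q_n\geq 0$. This does not affect the two theorems, which are stated for sufficiently large $k$.

We turn to the arguments themselves. The first proof in [6] needs an error estimate for the Tikhonov method, an existence theorem for Tikhonov minimizers, a bound on their dependence on the regularization parameter, and a contraction lemma for an averaged Hessian. None of these is used above.

The second proof in [6] estimates the shifted error $e_n+2\alpha_nw$. In our notation, it replaces the polynomial $P_n$ by its upper bound $2\alpha_n$. This constant does not satisfy the recurrence (14), so the equation for the shifted error acquires two more terms,
$$
4\mu_n\alpha_n^2w\quad\textrm{and}\quad -2(\alpha_n-\alpha_{n+1})w,
$$
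which have to be absorbed by the contraction. The first of them turns $\Psi$ into $\Phi$. It is the reason why that proof stops at $L\|w\|<1/4$ and cannot replace the longer one. In (14) neither term arises. Furthermore, $P_1=0$, so the assumption on $x_1$ is itself the base of the induction, and no part of the initial radius $q\alpha_1$ is lost.

\section{The case of local smoothness}

As in [6, Section 7], the assumptions on the functionals are needed only near the solution.

\medskip

{\bf Theorem 4.1.} Let $U$ be an open set containing the closed ball with center $x^*$ and radius $r\alpha_1$. Theorem 2.1 remains true if $J$ and $J_\delta$ are defined only on $U$, the point $x^*$ minimizes $J$ on $U$, and (2), (3) hold on $U$.

{\bf Proof.} We still have $J'(x^*)=0$, the operator $A$ is still positive semidefinite, and (9) holds on the ball. The induction hypothesis (15) gives $\|x_n-x^*\|\leq r\alpha_n\leq r\alpha_1$. Hence $x_{n+1}$ is defined, and (3) and (9) are valid at $x_n$, the only point at which the induction step uses them. {\bf The proof is complete.}

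\medskip

For the sequences (8), the radius $r\alpha_1$ tends to zero as $k\to\infty$. Corollary 3.1 therefore holds under local assumptions on any fixed neighborhood of $x^*$. This gives the estimates of Theorems 7.1 and 7.2 of [6] for all sufficiently large $k$.

\begin{center}
\textbf{References}
\end{center}

1. {\it Vasil'ev F.P.} Regularization of Ill-Posed Problems of Minimization in Approximately Specified Sets. {\it U.S.S.R. Computational Mathematics and Mathematical Physics.} 1980. V.20. No.1. P.41--53.

2. {\it Bakushinskii A.B.} An Iteratively Regularized Gradient Method for Solving Nonlinear Irregular Equations. {\it Computational Mathematics and Mathematical Physics.} 2004. V.44. No.5. P.759--765.

3. {\it Kokurin M.M.} Convergence Rate Estimates for an Iteratively Regularized Gradient Method with an a Posteriori Stopping Rule. {\it Russian Mathematics.} 2026. V.70. No.2. P.34--42.

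4. {\it Kokurin M.Yu.} Convergence Rate Estimates for Tikhonov's Scheme as Applied to Ill-Posed Nonconvex Optimization Problems. {\it Computational Mathematics and Mathematical Physics.} 2017. V.57. No.7. P.1101--1110.

5. {\it Kokurin M.M.} Improved Accuracy Estimation of the Tikhonov Method for Ill-Posed Optimization Problems in Hilbert Space. {\it Computational Mathematics and Mathematical Physics.} 2023. V.63. No.4. P.519--527.

6. {\it Kokurin M.M.} Error Estimates for the Iteratively Regularized Gradient Method for Ill-Posed Optimization Problems in a Hilbert Space. Preprint, 2026. arXiv:2608.03603.

7. {\it Hanke M., Neubauer A., Scherzer O.} A Convergence Analysis of the Landweber Iteration for Nonlinear Ill-Posed Problems. {\it Numerische Mathematik.} 1995. V.72. P.21--37.

8. {\it Scherzer O.} A Modified Landweber Iteration for Solving Parameter Estimation Problems. {\it Applied Mathematics and Optimization.} 1998. V.38. P.45--68.

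9. {\it Kaltenbacher B., Neubauer A., Scherzer O.} Iterative Regularization Methods for Nonlinear Ill-Posed Problems. Berlin: Walter de Gruyter, 2008.

\end{document}
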